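# THE $H^{2/k}$ LAW: HOW MANY VIEWS TOKEN-LEVEL RELIABILITY NEEDS UNDER SYMMETRIC PROMPT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-view on-policy distillation scores a student's response under $k$ prompt views and trusts the tokens on which they agree. One view scores all $H$ positions, so its errors at different positions can be arbitrarily dependent. We determine how much token-level reliability this feedback reveals in the worst case. We assume that the ideal policy lies in a known class of at most $2^d$ students and that each view's logit error is sign-symmetric. Each response is charged the largest ratio, over its positions, of the student's squared logit error to the realized noise level of the pooled target, capped at one. Over $n\ge d$ responses, the minimax total charge has order

$$H\sqrt{nd}\ \ (k=1),\qquad dH\log^2\!\Big(e+\frac{n}{dH}\Big)\ \ (k=2),\qquad dH^{2/k}\ \ (k\ge3),$$

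or $n$ if that is smaller. The constants are absolute. With two views and $n\ge dH^2$, reading one random position per response is therefore already rate-optimal. Removing the dependence on length takes $\Theta(\log H)$ views, and this threshold persists for i.i.d. Gaussian views judged by their true variances. The proof turns sign flips of the views into a random walk on $\mathbb Z^k$ and uses a Hardy inequality with one pole per position. Our learner is not computationally efficient.

## 1 INTRODUCTION

In on-policy distillation, a student writes a response and a teacher scores each of its prefixes (Agarwal et al., 2024). A teacher that is sensitive to prompt wording gives supervision of uneven quality. View-Decomposed On-Policy Distillation (VD-OPD; Anonymous, 2027) responds by scoring the response under two prompt views. It pools them geometrically and weights each position by their agreement.

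This design rests on a statistical premise: a few views can reveal which tokens deserve trust. The analysis of VD-OPD treats the pooled target at one prefix. It leaves open the effect of the weights on training, and how views should be chosen under a fixed query budget.

The premise resembles classical weighting by replicates, with one important difference. A prompt wrapper stays fixed for a whole response, so the positions are not independent experiments. Their errors need not average out. A long response also offers many chances for the views to agree by accident.

We ask how many views are needed for the student to become accurate relative to the teacher's noise *at every position simultaneously*. All results assume a finite class containing the ideal policy and sign-symmetric view errors. We need no moment bounds, no independence across positions, and no bound on the size of the finite vocabulary. We make three contributions.

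- **The minimax rate for every number of views.** We prove matching bounds, up to absolute constants, for all $k$, $H$ and $n\ge d$. For $k\ge3$, a response of length $H$ costs a factor $H^{2/k}$ (Theorems 2 and 3).
- **A rule that attains it.** The learner compares students through a superharmonic function built from all positions of the response. It is never told which positions are reliable, and it tolerates a limited number of responses with arbitrary shared errors (Theorem 2).
- **An answer to how many views to use.** For $n\ge dH^2$, no two-view rule improves on the worst-case rate of reading one random position. Logarithmically many views are necessary and sufficient for a length-free rate (Theorem 4 and Corollary 5).

## 2 RELATED WORK

**Distillation from several views.** VD-OPD is our starting point (Anonymous, 2027). Saadi & Wang (2026) average several masked views, and Narang et al. (2026) use teacher consensus to suppress unwanted behavior. Di et al. (2026) analyze the targets that different divergences induce from several teachers. We instead bound what any learner can extract from $k$ views.

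**Unknown noise levels.** Neyman & Scott (1948) estimated a common mean from groups with unknown variances. Their estimator already contains the factor $k-2$, where $k$ is the group size. Carroll & Cline (1988) showed how badly weights estimated from few replicates can behave. With one observation per source, unknown variances cause a polynomial loss (Chierichetti et al., 2014; Liang & Yuan, 2020). See Han et al. (2026) and Compton & Schramm (2026) for recent estimators.

The closest result is that of Compton & Valiant (2024). They nearly attain the known-variance rate from two-dimensional isotropic Gaussian observations, which anticipates our case $H=1$, $k=2$ up to logarithms. These works concern independent sources. To our knowledge, the dependence on the number $H$ of arbitrarily dependent sources that share their replicates has not been determined before.

**Recurrence and testing.** The link between statistics, superharmonic functions and recurrence goes back to Brown (1971). Positive supersolutions and Hardy inequalities on graphs are treated by Keller et al. (2018). Our Hardy inequality is proved by a standard frequency decomposition in the spirit of Cwikel (1977). We also borrow sign randomization (Hartigan, 1969), estimation by pairwise tests (Birgé, 2006), replicator updates (Taylor & Jonker, 1978), and the metric median (Hsu & Sabato, 2016).

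## 3 PRELIMINARY STUDY

**Setup.** A policy maps each prefix, including its prompt, to a logit vector over a finite vocabulary. Logits are taken modulo constants, with norm $\|z\|=\max_y z(y)-\min_y z(y)$. The learner knows a class $\Pi$ with $|\Pi|\le2^d$, where $d\ge1$ is an integer. The class contains the ideal policy $\pi^\star$. Logarithms are natural, and $c,C$ denote positive absolute constants.

In each of $n\ge d$ rounds, the environment supplies a prompt. The learner's current student $q$, which need not belong to $\Pi$, generates a response with prefixes $s_1,\dots,s_H$. Any decoding rule is allowed. The learner then observes $k$ views,

$$z_t^j=\pi^\star(s_t)+\xi_t^j,\qquad t\le H,\quad j\le k.$$

The environment chooses the joint law of the errors after seeing the history and the response. This choice is hidden and may be random. It is subject to one condition.

**Assumption (S).** For every $j$, the joint law is unchanged when the whole array $(\xi_t^j)_{t\le H}$ is negated.

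Independently sampled views whose errors are symmetric about the ideal logits satisfy (S). The assumption is an idealization. It excludes a bias shared by the views.

**Loss.** The normalized geometric pool averages the views' logits. Its noise level at position $t$ is

$$v_t=\frac1{k^2}\sum_{j=1}^k\|\xi_t^j\|^2 .$$

Given the error arrays up to sign, $v_t$ bounds the variance of every pooled log-odds, with equality for two tokens. On the current response, a policy $g$ has loss

$$\ell(g)=\max_{t\le H}\ \min\Big\{1,\ \frac{\|g(s_t)-\pi^\star(s_t)\|^2}{v_t}\Big\},\qquad 0/0:=0. \tag{1}$$

Thus $\ell(q)<1$ means that the student's error is below the pool's noise level at every position. In that case Hoeffding's lemma bounds the KL divergence between student and ideal at position $t$ by $\ell(q)v_t/8$. Summing these bounds controls the divergence along the response, with any nonnegative position weights chosen in hindsight.

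Write $\ell_i(q_i)$ for the student's loss in round $i$. Let $R_k$ be the supremum, over vocabularies and classes, of the minimax value of $\mathbb E\sum_{i\le n}\ell_i(q_i)$. With $N=n/d$, define

$$\Gamma_1=H\sqrt N,\qquad \Gamma_2=H\log^2(e+N/H),\qquad \Gamma_k=H^{2/k}\quad(k\ge3).$$

We will prove that $R_k\asymp\min\{n,d\Gamma_k\}$. Two informal observations explain this rate.

**Observation 1: Long responses contain accidental agreement.** Record the $k$ log-odds at each position as a point in $\mathbb R^k$. Suppose that these $H$ points fill a region of unit width around a randomly displaced center. Their spacing is about $H^{-1/k}$. Every candidate value in the region, right or wrong, is then confirmed to that precision by all views at some position.

**Observation 2: A wrong student is one random step from the right one.** Rescale so that two candidate students sit at $\mathbf 0$ and $\mathbf 1=(1,\dots,1)$. Negating views reflects the observed points about the correct candidate. Relative to those points, the wrong candidate is therefore displaced by a uniform vector in $\{\pm1\}^k$. Positive superharmonic functions for this walk give tests. Nonconstant ones exist exactly when the walk is transient, that is, when $k\ge3$.

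## 4 METHOD

**Overview.** The learner maintains weights on $\Pi$ and generates from their tokenwise median. For each pair of students, it converts the views into at most $H$ points in $\mathbb R^k$. A potential built from these points decides how weight moves within the pair.

### 4.1 Teacher views as poles

Fix an order on $\Pi$ and consider a pair $f<g$. At each position with $D_t=\|g(s_t)-f(s_t)\|>0$, choose two tokens whose logit difference $\lambda_t(z)=z(y)-z(y')$ satisfies $\lambda_t(g(s_t)-f(s_t))=D_t$. This choice uses only $f$, $g$ and $s_t$. Define

$$a_t=\Big(\frac{\lambda_t(z_t^j-f(s_t))}{D_t}\Big)_{j\le k}\in\mathbb R^k. \tag{2}$$

Let $\mathcal C$ be the set of these *poles*. Student $f$ corresponds to $\mathbf 0$ and student $g$ to $\mathbf 1$. Using Euclidean distance, put

$$V_{\mathcal C}(x)=\min\Big\{1,\frac{k^2}{\operatorname{dist}(x,\mathcal C)^2}\Big\},\qquad x\in\mathbb Z^k .$$

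### 4.2 A superharmonic reliability potential

Define the walk operator $P$ on $\ell^2(\mathbb Z^k)$ and its shift $T$ by

$$Pu(x)=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}u(x+\varepsilon),\qquad T=(1+\mu)I-P,\qquad\mu=d/n.$$

**Lemma 1 (Hardy inequality with $H$ poles).** *For every nonempty $\mathcal C\subset\mathbb R^k$ with at most $H$ points and every $u\in\ell^2(\mathbb Z^k)$,*

$$\langle u,V_{\mathcal C}u\rangle\le\Lambda\langle u,Tu\rangle,\qquad 
\Lambda=C\cdot\begin{cases}H^2+H/\sqrt\mu,&k=1,\\ H\log^2\big(e+1/(H\mu)\big),&k=2,\\ H^{2/k},&k\ge3.\end{cases}$$

*Proof sketch.* Low-frequency functions cannot concentrate on $H$ small balls. We quantify this for each radius and each frequency band. The resulting series converges for $k\ge3$ and is cut off by $\mu$ for $k\le2$. See Appendix A.1. □

Take $C\ge1$ and set

$$\varphi_{\mathcal C}=\sum_{r\ge0}(1+\mu)^{-r}\Big(P+\frac{V_{\mathcal C}}{2\Lambda}\Big)^r\psi_{\mathcal C},\qquad \psi_{\mathcal C}(x)=e^{-\operatorname{dist}(x,\mathcal C)}. \tag{3}$$

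Appendix A.2 shows that the series converges to a positive function. Define

$$S(f,g)=-S(g,f)=\frac{\varphi_{\mathcal C}(\mathbf 0)-\varphi_{\mathcal C}(\mathbf 1)}{\varphi_{\mathcal C}(\mathbf 0)+\varphi_{\mathcal C}(\mathbf 1)}.$$

Put $S(f,g)=0$ if $f=g$ or $\mathcal C$ is empty.

### 4.3 On-policy update

Start with uniform weights $w$ on $\Pi$. Each round has two steps.

1. **Generate.** At a prefix $s$, let $\rho_f(s)$ be the least radius $\rho$ for which $\{g:\|g(s)-f(s)\|\le\rho\}$ has weight greater than $1/2$. Use $q(s)=f(s)$ for an $f$ minimizing $\rho_f(s)$.
2. **Update.** After observing the views, set
$$w'(f)=w(f)\Big(1+\frac12\sum_g w(g)S(f,g)\Big). \tag{4}$$

Since $S$ is antisymmetric and $|S|<1$, the new weights are positive and sum to one.

### 4.4 Guarantee at every position

**Theorem 2 (Upper bound).** *If $\pi^\star\in\Pi$ and (S) holds, this learner satisfies*

$$\mathbb E\sum_{i\le n}\ell_i(q_i)\le\min\{n,\ Cd\,\Gamma_k\}.$$

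*Suppose instead that the environment may choose a law violating (S) in at most $m$ rounds. Then the same learner satisfies the bound $\min\{n,C(d+m)\Gamma_k\}$.*

*Proof sketch.* Averaging over the signs of the views applies $P$ to the potential. The log weight of $\pi^\star$ therefore gains, in expectation, a multiple of $\sum_gw(g)\ell(g)/\Lambda$, less $O(\mu)$. The median's loss is at most eight times this weighted loss. The log weight can rise by at most $d\log2$ overall. See Appendices A.2 and A.3. □

## 5 OPTIMALITY

We address three questions. **RQ1:** can any learner do better? **RQ2:** does the cost remain when true variances replace realized errors? **RQ3:** how many views should a budget buy?

### 5.1 RQ1: A matching lower bound

**Theorem 3 (Lower bound).** *For all $k,H\ge1$ and $n\ge d\ge1$,*

$$R_k\ge c\min\{n,\ d\,\Gamma_k\}.$$

*A two-token vocabulary suffices. For $k\ne2$, the hard instance has i.i.d. Gaussian views. For $k=2$, such views give the bound without its logarithmic factor.*

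*Proof sketch.* A common random displacement in each view limits the information in a response. Meanwhile, the best of its $H$ positions has a very small noise level. For two views, a displacement with a logarithmic profile gives the additional factor. See Appendix A.4. □

> **Takeaway (RQ1).** In this model, $R_k\asymp\min\{n,d\Gamma_k\}$. The lower bound covers every target and every weighting rule, including those of VD-OPD.

### 5.2 RQ2: True variances and identically distributed views

The loss (1) treats a position as reliable even if its errors were small by luck. Define $\bar\ell$ by replacing $v_t$ with its expectation $\bar v_t$ under the law chosen for that round.

**Theorem 4 (Variance benchmark).** *Assume $\pi^\star\in\Pi$, (S) and $n\ge d$.*

*(a) The minimax cumulative value of $\bar\ell$ also has order $\min\{n,d\Gamma_k\}$. The lower bound holds with independent views that need not be identically distributed.*

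*(b) If the views in each round must be i.i.d. centered Gaussian arrays, the minimax value is still at least $c\min\{n,dH^{2/(k+2)}\}$.*

*Proof sketch.* Part (a) follows from Markov's inequality and conditioning on the errors up to sign. For part (b), we hide one position of small variance among $H-1$ noisy ones. See Appendix A.5. □

> **Takeaway (RQ2).** The polynomial cost $H^{\Theta(1/k)}$ remains for Gaussian views judged by their true variances.

### 5.3 RQ3: Spending a teacher-query budget

**Corollary 5.** *Under the assumptions of Section 3:*

*(a) If $k\le2$ and $n\ge dH^2$, a learner that reads the views at just one uniformly random position per response attains $O(R_k)$.*

*(b) If $n\ge dH$, then $k\ge\max\{3,\log H\}$ gives $R_k=O(d)$. Conversely, $R_k\le Kd$ requires $k\ge c_K\log H$, where $c_K>0$ depends only on $K$. Both statements also hold for $\bar\ell$ with i.i.d. Gaussian views.*

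*(c) With $B=nk$ teacher scoring passes, the minimax average loss per response is $O(d\log(eH)/B)$ at $k=3+\lceil\log H\rceil$. At $k=2$ it is $\Omega(\min\{1,dH/B\})$.*

Appendix A.6 gives the proof.

> **Takeaway (RQ3).** In the worst case, comparing positions starts to improve the rate at three views. It removes the dependence on length at order $\log H$ views.

## 6 CONCLUSION

Under sign-symmetric errors and a realizable finite class, we determined the minimax cost of learning token-level reliability from shared views. The transition at three views reflects the transience of a random walk. The factor $H^{2/k}$ reflects how densely $H$ points can fill $k$ dimensions.

These are worst-case statements, and they do not contradict empirical gains from two views. Our learner enumerates the class and evaluates an infinite series. A persistent shared bias lies outside the guarantee. For i.i.d. views under the variance benchmark and $k\ge3$, we only locate the exponent between $2/(k+2)$ and $2/k$. That exponent and an efficient learner remain open.

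## A PROOFS

### A.1 The Hardy inequality

*Proof of Lemma 1.* **Step 1: level sets.** For integers $l\ge0$, let

$$A_l=\{x\in\mathbb Z^k:\operatorname{dist}(x,\mathcal C)\le2^lk\}.$$

Then $V_{\mathcal C}\le4\sum_{l\ge0}4^{-l}1_{A_l}$.

Unit cubes centered at lattice points within distance $2^lk$ of a pole lie in a ball of radius $\frac32\,2^lk$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence

$$|A_l|\le H(40\cdot4^lk)^{k/2}. \tag{5}$$

**Step 2: low frequencies.** The Fourier multiplier of $P$ is $\chi(\omega)=\prod_j\cos\omega_j$. Let $E_\eta$ be the spectral projection of $T$ onto $(-\infty,\eta]$. Each diagonal entry of $E_\eta$ equals the normalized Haar measure of $\{1+\mu-\chi\le\eta\}$.

For $0<\eta\le1/2$, put $\nu=\lceil k/\eta\rceil$. Markov's inequality gives

$$E_\eta(x,x)\le(1-\eta)^{-2\nu}\left[\binom{2\nu}{\nu}4^{-\nu}\right]^k\le e^{4\nu\eta}\nu^{-k/2}\le(e^{12}\eta/k)^{k/2}.$$

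Put $b=40e^{12}H^{2/k}$. Bounding the operator norm by the Hilbert–Schmidt norm and using (5),

$$\|1_{A_l}E_\eta\|_{\rm op}^2\le\sum_{x\in A_l}E_\eta(x,x)\le(b\,4^l\eta)^{k/2}. \tag{6}$$

**Step 3: frequency bands.** Set $\eta_p=4^{-p}/b$. Let $p_*$ be the largest $p\ge1$ with $\eta_p\ge\mu$, or zero if there is none. Since $T\ge\mu I$, we have $E_{\eta_{p_*+1}}=0$. Thus $u=\sum_{p=0}^{p_*}u_p$, where

$$u_0=(I-E_{\eta_1})u,\qquad u_p=(E_{\eta_p}-E_{\eta_{p+1}})u\quad(p\ge1).$$

Write $\beta_p=2^{-p}\|u_p\|_2$. The bands are orthogonal and $T$-invariant, and $T\ge\eta_{p+1}$ on band $p$. Therefore

$$\sum_p\beta_p^2\le4b\,\langle u,Tu\rangle. \tag{7}$$

For $p>l$, (6) gives $\|1_{A_l}u_p\|_2\le2^{-(p-l)k/2}\|u_p\|_2$. For $p\le l$, use $\|1_{A_l}u_p\|_2\le\|u_p\|_2$. It follows that

$$2^{-l}\|1_{A_l}u\|_2\le\sum_pJ(p-l)\beta_p,\qquad 
J(r)=\begin{cases}2^r,&r\le0,\\2^{r(1-k/2)},&1\le r\le p_*,\\0,&r>p_*.\end{cases}$$

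Young's convolution inequality and (7) now yield

$$\langle u,V_{\mathcal C}u\rangle\le16\,b\,\|J\|_1^2\,\langle u,Tu\rangle .$$

**Step 4: summation.** For $k\ge3$, we have $\|J\|_1\le2+1/(\sqrt2-1)<5$.

For $k=2$, we have $\|J\|_1=2+p_*\le C\log(e+1/(H\mu))$.

For $k=1$, we have $\|J\|_1^2\le36\cdot2^{p_*}\le36\max\{1,(b\mu)^{-1/2}\}$.

Substituting the value of $b$ proves all three cases. □

### A.2 The potential gives a test

Let $U=V_{\mathcal C}/(2\Lambda)$. Lemma 1 says that $U\le T/2$ as quadratic forms. Consequently

$$-I\le P+U\le(1+\mu)I-T/2\le(1+\mu/2)I .$$

The self-adjoint operator $P+U$ thus has norm below $1+\mu$. Since $\psi_{\mathcal C}\in\ell^2$, the series (3) converges in $\ell^2$. All its terms are nonnegative, so $\varphi_{\mathcal C}\ge\psi_{\mathcal C}>0$.

The series satisfies $(P+U)\varphi_{\mathcal C}=(1+\mu)(\varphi_{\mathcal C}-\psi_{\mathcal C})$. Hence, at every lattice point,

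$$\frac{P\varphi_{\mathcal C}(x)}{\varphi_{\mathcal C}(x)}\le1+\mu-\frac{V_{\mathcal C}(x)}{2\Lambda}. \tag{8}$$

Consider the pair consisting of $\pi^\star$ and another student $g$, with $\mathcal C$ nonempty. Let $o\in\{\mathbf 0,\mathbf 1\}$ represent $\pi^\star$, and let $o'$ be the other point. In either order of the pair, (2) gives

$$a_t-o=\big(\lambda_t(\xi_t^j)/D_t\big)_{j\le k}.$$

Since $|\lambda_t(\xi)|\le\|\xi\|$, we obtain $|a_t-o|^2\le k^2v_t/D_t^2$. Therefore

$$V_{\mathcal C}(o)\ge\ell(g). \tag{9}$$

Multiplying the error arrays by signs $\varepsilon\in\{\pm1\}^k$ maps the poles through the reflection

$$F_\varepsilon(x)=o+\varepsilon\odot(x-o).$$

This map is an isometric involution, preserves $\mathbb Z^k$, and commutes with $P$. Formula (3) therefore gives $\varphi_{F_\varepsilon\mathcal C}=\varphi_{\mathcal C}\circ F_\varepsilon$. Moreover, $F_\varepsilon$ fixes $o$. For uniform $\varepsilon$, the point $F_\varepsilon o'$ is uniform on $o+\{\pm1\}^k$.

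Put $r_g=\varphi_{\mathcal C}(o')/\varphi_{\mathcal C}(o)$. Condition on the history, the response and the chosen law. Under (S), inserting independent uniform signs leaves that law unchanged. Averaging over the signs and applying (8) and (9),

$$\mathbb E\,r_g=\mathbb E\,\frac{P\varphi_{\mathcal C}(o)}{\varphi_{\mathcal C}(o)}\le1+\mu-\frac{\mathbb E\,\ell(g)}{2\Lambda}. \tag{10}$$

If $g=\pi^\star$ or $\mathcal C$ is empty, set $r_g=1$. Then $\ell(g)=0$, and the inequality in (10) still holds.

### A.3 The upper bound

*Proof of Theorem 2.* **Step 1: the median.** Fix a prefix $s$ and let $D=\|q(s)-\pi^\star(s)\|$. We claim that students $g$ with $\|g(s)-\pi^\star(s)\|\ge D/2$ carry at least half of the weight.

Otherwise $\rho_{\pi^\star}(s)<D/2$. The selected center then also has radius below $D/2$. Both balls have weight greater than $1/2$, so they intersect. The triangle inequality gives $D<D$, a contradiction.

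Apply the claim at a position attaining the maximum in $\ell(q)$. This gives

$$\sum_gw(g)\ell(g)\ge\ell(q)/8. \tag{11}$$

**Step 2: weight gain.** We have $1+S(\pi^\star,g)=2/(1+r_g)$. Using concavity of the logarithm twice, and then $\log x\ge1-1/x$,

$$\log\frac{w'(\pi^\star)}{w(\pi^\star)}\ge\frac12\sum_gw(g)\log\frac2{1+r_g}\ge\frac14\sum_gw(g)(1-r_g).$$

In a round satisfying (S), (10) and (11) show that the conditional expected gain is at least

$$\frac{\mathbb E\,\ell(q)}{64\Lambda}-\frac\mu4 .$$

In any other round, (4) shows that the gain is at least $-\log2$.

**Step 3: telescoping.** The total gain is at most $d\log2$, and $n\mu=d$. The rounds satisfying (S) therefore have expected total loss at most

$$64\Lambda\big(d\log2+d/4+m\log2\big)\le64\Lambda(d+m).$$

The remaining rounds contribute at most $m$.

Finally, $\Lambda\le C\Gamma_k$ unless $k=1$ and $H^2>N$. In that case $d\Gamma_1>n$, and the trivial bound $n$ suffices. □

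### A.4 The lower bound

Use two tokens, so that a logit vector is a scalar log-odds and its norm is the absolute value. There are $d$ prompts. For $\theta\in\{0,1\}^d$, the policy $\pi_\theta$ has log-odds $\theta_x$ at every prefix of prompt $x$. Draw $\theta$ uniformly and present each prompt $M\le n/d$ times. Any remaining rounds have nonnegative loss and can be ignored.

**Lemma 6.** *In each round, independently of $\theta$, the history and the response, draw an error array with a marked position. Let $v$ be the noise level that the loss uses at this position. Then permute the positions uniformly at random. Suppose that the laws of $M-1$ observed arrays under $\theta_x=0$ and $\theta_x=1$ are within total variation $1/2$. Then every learner has expected cumulative loss at least*

$$\frac{dM}{16}\,\mathbb E\min\{1,1/v\}.$$

*Proof.* After the permutation, the marked position is uniform and independent of $v$, $\theta$, the history and the response. Round the student's log-odds at that position to the nearer of $0$ and $1$.

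The result is a randomized guess of $\theta_x$. It depends on $\theta_x$ only through at most $M-1$ earlier arrays. It is therefore wrong with probability at least $1/4$, independently of $v$. A wrong guess has error at least $1/2$, and so has loss at least $\frac14\min\{1,1/v\}$. Sum over the $dM$ rounds. □

*Proof of Theorem 3.* Take $M=\lfloor n/d\rfloor\ge N/2$. Mark a position minimizing $v_t$, and call the minimum $v$.

**Step 1: Gaussian views.** Let $G,G_1,\dots,G_H$ be independent standard Gaussian vectors in $\mathbb R^k$. Set

$$(\xi_t^j)_{j\le k}=\sqrt{kM}\,(G+G_t).$$

The views are i.i.d. centered Gaussian arrays, so (S) holds.

The observation is a function of $(G_t)_t$ and $\sqrt{kM}\,G+\theta_x\mathbf 1$. Its KL divergence between the two hypotheses is thus at most $1/(2M)$. Pinsker's inequality verifies the condition of Lemma 6.

Here $v_t=(M/k)|G+G_t|^2$. With probability at least $1/2$, we have $|G|^2\le2k$. On this event, for $0<r\le1$, the cube centered at $-G$ with half-side $r$ lies in $\{y:|y|^2\le6k\}$. Its standard Gaussian measure is therefore at least $(c_0r)^k$, where $c_0=2e^{-3}/\sqrt{2\pi}$. The $G_t$ are independent, so

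$$\Pr(v\le Mr^2)\ge\tfrac14\min\{1,H(c_0r)^k\}. \tag{12}$$

If $c_0H^{1/k}\ge1$, take $r=H^{-1/k}/c_0$ in (12). Otherwise use $\mathbb Ev_1=2M$, which gives $\Pr(v\le4M)\ge1/2$. In both cases,

$$\mathbb E\min\{1,1/v\}\ge c\min\{1,H^{2/k}/M\}.$$

Lemma 6 now gives $R_k\ge c\min\{n,dH^{2/k}\}$ for every $k$. This settles $k\ge3$.

For $k=1$, take $r=M^{-1/2}$ in (12). Then $\Pr(v\le1)\ge c\min\{1,H/\sqrt M\}$, and Lemma 6 gives the required bound.

**Step 2: the logarithms for two views.** Let $k=2$ and $Q=M/H$. If $Q$ is below a large absolute constant, Step 1 suffices. Otherwise put

$$\delta=Q^{1/4},\qquad \rho_0=2\delta\sqrt H,\qquad \rho_1=\sqrt{200M\log Q},\qquad L=\log(\rho_1/\rho_0).$$

For large $Q$, we have $1\le\frac14\log Q\le L\le\log Q$. On $\mathbb R^2$, define

$$u(y)=\min\{1,\ L^{-1}\log_+(\rho_1/|y|)\},\qquad \mathcal Z=\int u^2 .$$

Direct integration gives

$$\int|\nabla u|^2=\frac{2\pi}L,\qquad \frac{\pi\rho_1^2}{e^2L^2}\le\mathcal Z\le\frac{\pi\rho_1^2}{2L^2}. \tag{13}$$

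The lower bound on $\mathcal Z$ uses $u\ge1/L$ on $|y|\le\rho_1/e$. The upper bound uses $u\le L^{-1}\log_+(\rho_1/|y|)$.

Choose distinct points $y_1,\dots,y_H$ in the grid $\delta\{0,\dots,\lceil\sqrt H\rceil-1\}^2$. The open discs of radius $\delta/2$ about them are disjoint and lie in $\{|y|\le\rho_0\}$, where $u=1$.

Draw $Y$ with density $u^2/\mathcal Z$ and independent uniform signs $\varepsilon\in\{\pm1\}^2$. Set

$$(\xi_t^1,\xi_t^2)=\varepsilon\odot(Y-y_t).$$

Assumption (S) holds. Because $u$ is radial, $\varepsilon\odot Y$ has the law of $Y$ and is independent of $\varepsilon$. The observation is a function of $\varepsilon$ and $\varepsilon\odot Y+\theta_x\mathbf 1$.

By (13), the squared $L^2$ distance between the root densities of $Y$ and $Y+\mathbf 1$ is at most

$$\frac{|\mathbf 1|^2}{\mathcal Z}\int|\nabla u|^2\le\frac{4e^2L}{\rho_1^2}\le\frac1{4M}.$$

This squared distance is subadditive over products, and its square root bounds total variation. The condition of Lemma 6 therefore holds.

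Finally, $v=\min_t|Y-y_t|^2/4$. Integrating over the $H$ annuli $1\le|y-y_t|<\delta/2$ and using (13),

$$\mathbb E\min\{1,1/v\}\ge\frac{2\pi H\log(\delta/2)}{\mathcal Z}\ge\frac{cH\log^2Q}{M}.$$

Lemma 6 gives $R_2\ge c\,dH\log^2Q\ge c'd\,\Gamma_2$. □

### A.5 The variance benchmark

*Proof of Theorem 4.* **Part (a).** Condition on the history, the response and the chosen law. At a position maximizing $\bar\ell(q)$, Markov's inequality gives $\Pr(v_t\le2\bar v_t)\ge1/2$. Thus $\mathbb E\,\ell(q)\ge\bar\ell(q)/4$, and Theorem 2 supplies the upper bound.

For the lower bound, let the environment first draw the arrays used in Appendix A.4. It then chooses the law that multiplies these $k$ fixed arrays by independent uniform signs. The views are independent under this law, and $\bar v_t=v_t$. By (S), the joint distribution of observations and losses is the same as in Theorem 3.

**Part (b).** Use the class of Appendix A.4, with

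$$M=\max\Big\{1,\ \min\big\{\lfloor n/d\rfloor,\ \lfloor H^{2/(k+2)}/200\rfloor\big\}\Big\},\qquad \gamma^2=100kM.$$

Choose a hidden uniform position and mark it. Its error vector is an independent $N(0,kI_k)$ vector. At each other position $t$, the error vector is $\gamma(G/2+G_t)$, with $G,G_t$ as before. Given the marked position, the views are i.i.d. centered Gaussian arrays, and $\bar v_t=1$ at that position.

It remains to check the condition of Lemma 6. This is trivial for $M=1$, so assume $M\ge2$. Then $(200M)^{(k+2)/2}\le H$.

Let $\mathsf P_\vartheta$ be the law of the observed array when $\theta_x=\vartheta$. Let $\mathsf Q_\vartheta$ be its law when every position, including the marked one, has error $\gamma(G/2+G_t)$.

Given $G$, the likelihood ratio of $\mathsf P_\vartheta$ to $\mathsf Q_\vartheta$ is an average of $H$ independent variables of mean one. Write $\phi_{a,\sigma^2}$ for the $N(a,\sigma^2)$ density. For $\gamma\ge\sigma$,

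$$\int\frac{\phi_{0,\sigma^2}^2}{\phi_{a,\gamma^2}}=\frac{\gamma^2}{\sigma\sqrt{2\gamma^2-\sigma^2}}\exp\Big(\frac{a^2}{2\gamma^2-\sigma^2}\Big)\le\frac\gamma\sigma\,e^{a^2/\gamma^2}.$$

Apply this in each coordinate, with $\sigma^2=k$. Convexity of KL and the bound $D_{\rm KL}\le\chi^2$ give

$$D_{\rm KL}(\mathsf P_\vartheta\|\mathsf Q_\vartheta)\le\frac1H\Big(\frac{\gamma}{\sqrt k}\Big)^k\,\mathbb Ee^{|G|^2/4}=\frac{(200M)^{k/2}}H\le\frac1{200M}.$$

As in Appendix A.4, data processing gives

$$D_{\rm KL}(\mathsf Q_0\|\mathsf Q_1)\le2k/\gamma^2=1/(50M).$$

By Pinsker's inequality and the triangle inequality, the $M$-fold products of $\mathsf P_0$ and $\mathsf P_1$ are within total variation $0.05+0.1+0.05<1/2$. Lemma 6 yields the bound

$$dM/16\ge c\min\{n,dH^{2/(k+2)}\}.\qquad\square$$

### A.6 Consequences for the budget

*Proof of Corollary 5.* For (a), draw one uniform position per round, independently of the errors. Build each $\mathcal C$ from that position alone, and use the constant $\Lambda^{(1)}$ of Lemma 1 for one pole.

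For each $g$, the average of the $H$ position losses is at least $\ell(g)/H$. Thus (10) holds with $H\Lambda^{(1)}$ in place of $\Lambda$. Appendix A.3 then bounds the cumulative loss by $64dH\Lambda^{(1)}$.

This is $O(dH\sqrt N)$ for $k=1$ and $O(dH\log^2(e+N))$ for $k=2$. When $N\ge H^2$, we have $\log(e+N)\le2\log(e+N/H)$. Both bounds, capped by $n$, therefore match Theorem 3.

For (b), the condition $k\ge\max\{3,\log H\}$ gives $\Gamma_k\le e^2$. Conversely, for $n\ge dH$, Theorems 3 and 4(b) each give a lower bound of $c\,dH^{2/(k+2)}$. If this is at most $Kd$, then $3k\ge k+2\ge c_K\log H$. The upper bound for $\bar\ell$ follows from Theorem 4(a).

For (c), divide the bounds of Theorems 2 and 3 by $n=B/k$. □
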